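# Doubling Comes for Free

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the 2–Approximation for Weighted Completion Time on Unrelated Machines with Release Dates

**Abstract.** Schulz and Skutella gave a $(2+\varepsilon)$–approximation algorithm for minimizing the total weighted completion time of a nonpreemptive schedule on unrelated machines, with integral processing times and integral, machine-dependent release dates. We give a shorter proof of this theorem, which directly yields a deterministic polynomial-time algorithm with performance guarantee 2. The idea is to cut the time after every release date into intervals of lengths $1,2,4,\dots$. This partition has polynomial size and causes no loss in the guarantee. The proof consists of one linear program and two short lemmas. It needs no error parameter, no probability, and none of the convex quadratic programming by which Skutella later removed the $\varepsilon$. The only result we quote is that linear programs can be solved in polynomial time. The job-by-job bounds of Schulz and Skutella for their randomized algorithms follow as corollaries.

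## 1 Introduction

Linear programs (LPs) indexed by time are a convenient guide for scheduling algorithms, but they are exponentially large. The usual remedy is to merge time slots into geometrically growing intervals, repeat the analysis, and give up a factor $1+\varepsilon$. We show that this detour can be avoided in one of the basic results of the area. If the intervals are placed suitably, merging costs nothing.

The problem is denoted by $R\,|\,r_{ij}\,|\sum w_jC_j$. There are jobs $j=1,\dots,n$ with rational weights $w_j\ge0$, and machines $i=1,\dots,m$. On machine $i$, job $j$ has an integral processing time $p_{ij}\ge1$ and an integral release date $r_{ij}\ge0$. All numbers are encoded in binary. A schedule runs each job without interruption on one machine, starting no earlier than its release date there, and jobs on the same machine do not overlap. Its value is $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. We write $\mathrm{OPT}$ for the minimum value.

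Hall, Shmoys, and Wein [HSW96] obtained the performance guarantee $16/3$ for this problem. The main theorem of Schulz and Skutella [SS97, SS02] improves this to $2+\varepsilon$, for every fixed $\varepsilon>0$. The proof in [SS97] has three stages. An exponentially large time-indexed LP is rounded at random, with a loss of a factor 2. The algorithm is then modified so that its conditional expectations can be computed exactly, which allows derandomization. Finally, the analysis is repeated for a second, interval-indexed LP, and here the $\varepsilon$ enters.

Skutella [Sku01] removed the $\varepsilon$ by passing to a quadratic relaxation. His proof orders the jobs between consecutive release dates by their ratios $w_j/p_{ij}$, makes the resulting objective function convex, and relies on convex quadratic programming. Im and Li [IL16] reached the better guarantee $1.8786$ with a stronger LP and a numerically optimized rounding distribution. They also give a concise version of the factor 2 analysis. That version assumes polynomially bounded data, and general data need a further discretization with a loss of $1+\varepsilon$.

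Our proof rests on the following observation. Suppose that a job is assigned to the time interval $(a,b]$, and that $\rho\le a$ is the last release date on its machine before time $b$. The job waits for idle time and for other jobs. The idle time is at most $\rho$, and the LP places at most $b$ units of work ahead of the job. For the factor 2 it suffices that
$$\rho+b\le 2a+1 .$$
Thus an interval may be one unit longer than its distance from the last release date, so the lengths can double until the next release date arrives. We use the bound $\rho+b$ itself in the objective function of the LP. The rounding then loses nothing, and it can be done by minimizing an affine function once for each job. Compared with [SS97], this removes the exponential LP, the second analysis, the parameter $\varepsilon$, and the exact conditional expectations. Compared with [Sku01], it removes the ratio rule, the convexity argument, and the quadratic programming algorithm.

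Several ingredients come from earlier work.

- Rounding job fractions to machines and times, and bounding idle time and preceding work separately, is the method of [SS97], whose LP extends one of Dyer and Wolsey [DW90]. Lemma 2 is an algebraic form of their estimate. That estimate was already short, and what we simplify is the passage from it to a polynomial-time algorithm.
- Cutting time at the release dates, and bounding idle time by the last of them, appears in [Sku01].
- Geometric intervals for this problem are due to [HSW96]. Time points at geometrically growing distances from a release date also occur in flow time scheduling, for example in [BP14], where they cost a constant factor.
- Our deterministic rounding is the method of conditional probabilities [ES73] with a pessimistic estimator [Rag88], written without probabilities.

What is new, to our knowledge, is that doubling restarted at each release date is lossless, together with the resulting proof by a single LP. We do not improve on the guarantee of [IL16]. Our LP has polynomial size but, unlike the relaxation of [Sku01], not strongly polynomial size.

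Section 2 contains the complete proof of the main theorem. Section 3 gives the randomized version with a bound for each job. Section 4 derives the statements of [SS97] about their two LPs.

## 2 Unrelated Machines with Release Dates

Let $H=\max_{i,j}r_{ij}+\sum_j\max_i p_{ij}$. Starting every job as early as its machine and its position allow, we see that some optimal schedule has integral completion times, all at most $H$.

On each machine $i$, cut $(0,H]$ at the release dates $r_{i1},\dots,r_{in}$ into at most $n+1$ *segments*. Cut each segment, from left to right, into *intervals* of lengths $1,2,4,\dots$, truncating the last one if necessary. Over all machines, this gives $N\le m(n+1)\lceil\log_2(H+1)\rceil$ intervals.

For an interval $I=(a_I,b_I]$, let $\rho_I$ be the left end of its segment. If $k$ intervals precede $I$ in that segment, then $a_I-\rho_I=2^k-1$ and $b_I-a_I\le2^k$. Hence
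$$\rho_I+b_I\le 2a_I+1. \tag{1}$$

Every interval $I$ belongs to one machine $i$, and we write $p_{Ij}=p_{ij}$ and $r_{Ij}=r_{ij}$. We write $I'\preceq I$ if $I'$ and $I$ belong to the same machine and $b_{I'}\le b_I$. The variable $x_{Ij}$ stands for the fraction of job $j$ placed in $I$. With
$$L_j(x)=\sum_I x_{Ij}\,(\rho_I+b_I+p_{Ij}),$$
the linear program $(LP)$ is to minimize $\sum_jw_jL_j(x)$ subject to
$$\sum_I x_{Ij}=1\qquad\text{for all } j, \tag{2}$$
$$\sum_j p_{Ij}\,x_{Ij}\le b_I-a_I\qquad\text{for all } I, \tag{3}$$
$$x_{Ij}\ge0,\quad\text{and}\quad x_{Ij}=0\ \text{ if } r_{Ij}>\rho_I,\qquad\text{for all } I,j. \tag{4}$$

An *assignment* is a $0/1$ vector satisfying (2) and (4). It may violate the capacities (3). The rounding is guided by the polynomials
$$F_j(x)=\sum_I x_{Ij}\Big(\rho_I+\sum_{k\ne j}\ \sum_{I'\preceq I}p_{I'k}\,x_{I'k}+p_{Ij}\Big),\qquad F(x)=\sum_jw_jF_j(x).$$
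Thus $F_j$ is $L_j$ with $b_I$ replaced by the work of the other jobs up to and including $I$.

**Algorithm D**

1) Find an optimal solution $x$ of $(LP)$.
2) For $j=1,\dots,n$ in turn, change $x$ by moving all of job $j$ into a single interval $I$ with $r_{Ij}\le\rho_I$. Choose $I$ so that the resulting value of $F$ is smallest.
3) On each machine, run the jobs in the order of their intervals, each as early as possible. Jobs in the same interval may be taken in any order.

**Lemma 1.** *$(LP)$ has a feasible solution of value at most $2\cdot\mathrm{OPT}$.*

*Proof.* Take an optimal schedule with integral completion times at most $H$, and let $x_{Ij}$ be the fraction of job $j$ that it processes in $I$. Then (2) and (3) hold. If $x_{Ij}>0$, then $r_{Ij}<b_I$. No release date of that machine lies strictly between $\rho_I$ and $b_I$, so (4) holds as well.

Suppose that $j$ runs during $(C-p,C]$. Each of its $p$ unit slots $(t,t+1]$ carries a fraction $1/p$ of the job and lies in an interval $I$ with $a_I\le t$. By (1),
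$$L_j(x)\le p+\frac1p\sum_{t=C-p}^{C-1}(2t+1)=p+\frac{C^2-(C-p)^2}{p}=2C .$$
Multiply by $w_j$ and sum over $j$. □

**Lemma 2.** *Let $j$ be a job.*

(a) *If $x$ is feasible for $(LP)$, then $F_j(x)\le L_j(x)$.*

(b) *If Step 3 is applied to an assignment $z$, then $C_j\le F_j(z)$.*

*Proof.* (a) By (3), the double sum in $F_j$ is at most $\sum_{I'\preceq I}(b_{I'}-a_{I'})=b_I$.

(b) Let $z_{Ij}=1$. Job $j$ and its predecessors lie in intervals $I'\preceq I$, and these satisfy $\rho_{I'}\le\rho_I$. By (4), all these jobs are released by time $\rho_I$. The machine is therefore never idle after $\rho_I$ until $j$ is complete. So $C_j$ is at most $\rho_I$ plus the total processing time of these jobs, and this sum is at most $F_j(z)$. □

**Theorem 3.** *Algorithm D is a deterministic polynomial-time 2–approximation algorithm for $R\,|\,r_{ij}\,|\sum w_jC_j$.*

*Proof.* Each monomial of $F$ has degree at most one in the variables of job $j$. Hence $F$ is affine in the vector $(x_{Ij})_I$ when the other jobs are held fixed. By (2) and (4), this vector is a convex combination of the unit vectors among which Step 2 chooses. The best choice therefore does not increase $F$. If $x$ is the solution found in Step 1 and $z$ is the final assignment, the two lemmas give
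$$\sum_jw_jC_j\ \le\ F(z)\ \le\ F(x)\ \le\ \sum_jw_jL_j(x)\ \le\ 2\cdot\mathrm{OPT}. \tag{5}$$

The program $(LP)$ has $nN$ variables and polynomial encoding length, so a rational optimal solution can be found in polynomial time [Kha79]. Step 2 evaluates $F$ at most $nN$ times, at points whose coordinates are $0$, $1$, or coordinates of that solution. □

## 3 Randomization

Choosing the intervals at random, as in [SS97], gives a bound for each job separately.

**Theorem 4.** *Let $x$ be feasible for $(LP)$. Assign each job $j$ to an interval, choosing $I$ with probability $x_{Ij}$, where the choices for different jobs are pairwise independent. Then apply Step 3. However ties are broken, $E[C_j]\le L_j(x)$ for every job $j$.*

*Proof.* The random assignment $z$ satisfies $E[z_{Ij}]=x_{Ij}$ and $E[z_{Ij}z_{I'k}]=x_{Ij}x_{I'k}$ for $k\ne j$. By Lemma 2,
$$E[C_j]\le E[F_j(z)]=F_j(x)\le L_j(x). \qquad\square$$

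For an optimal $x$, Lemma 1 shows that this is a randomized 2–approximation algorithm.

*Remark 5.* The doubling was used only for Lemma 1 and for the bound on $N$. The proofs of Lemma 2 and Theorem 4 apply to any family of intervals that are consecutive on each machine and start at time 0, with any numbers $\rho_I\ge0$ that do not decrease from left to right.

## 4 Time-Indexed and Interval-Indexed Formulations

This section is not needed for Theorem 3. It shows that the bounds of [SS97] relative to their own relaxations are also covered.

The time-indexed program $(LP_R)$ of [SS97] has variables $y_{ijt}\ge0$ for $t=0,\dots,H-1$, with $y_{ijt}=0$ for $t<r_{ij}$. Its constraints are $\sum_{i,t}y_{ijt}/p_{ij}=1$ for all $j$, and $\sum_jy_{ijt}\le1$ for all $i,t$. It minimizes $\sum_jw_jC_j^{LP}$, where
$$C_j^{LP}=\frac12\sum_{i,t}\frac{y_{ijt}}{p_{ij}}\,(2t+1+p_{ij}).$$
By the summation in the proof of Lemma 1, its optimal value is at most $\mathrm{OPT}$.

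Algorithm R of [SS97] independently assigns each job $j$ to a machine $i$ and a slot $(t,t+1]$, with probability $y_{ijt}/p_{ij}$. It then applies Step 3 to the slots, breaking ties at random. Part (a) below is Theorem 2 of [SS97]. Part (b) reaches in polynomial time the bound that the derandomized algorithm of their Theorem 5 reaches in pseudo-polynomial time.

**Corollary 6.** *Let $y$ be feasible for $(LP_R)$.*

(a) *Algorithm R, applied to $y$, satisfies $E[C_j]\le2\,C_j^{LP}$ for every job $j$.*

(b) *Algorithm D returns a schedule of value at most $2\sum_jw_jC_j^{LP}$. In particular, $\mathrm{OPT}$ is at most twice the optimal value of $(LP_R)$.*

*Proof.* (a) Use Remark 5 with the unit intervals $I=(t,t+1]$ and $\rho_I=t$. The vector $x_{Ij}=y_{ijt}/p_{ij}$ satisfies (2)–(4), and $L_j(x)=2C_j^{LP}$. Now apply Theorem 4.

(b) For an interval $I$ of Section 2 on machine $i$, put $x_{Ij}=\sum_{t=a_I}^{b_I-1}y_{ijt}/p_{ij}$. Constraints (2) and (3) follow by summation. If $x_{Ij}>0$, then $r_{ij}<b_I$, which gives (4) as in Lemma 1. By (1), $L_j(x)\le2C_j^{LP}$. So the optimal value of $(LP)$ is at most $2\sum_jw_jC_j^{LP}$, and the claim follows from (5). □

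The factor 2 in (b) cannot be lowered, by an example from [SS97]. A single job of length $m$ and weight 1, released at time 0 on $m$ identical machines, has $\mathrm{OPT}=m$. Spreading it over the first slots of all machines gives $C^{LP}_1=(m+1)/2$.

The interval-indexed program $(LP_R^\varepsilon)$ of [SS97] cuts the time axis of every machine at $0,1,1+\varepsilon,(1+\varepsilon)^2,\dots$, until $H$ is reached or passed. Written in job fractions $x_{Ij}\ge0$, its constraints are (2), (3), and $x_{Ij}=0$ for $r_{Ij}\ge b_I$. Its completion times are
$$C_j^{\varepsilon}=\sum_Ix_{Ij}\big(\tau_I+\tfrac12p_{Ij}\big),$$
where $\tau_I=\frac12$ for the first interval of a machine and $\tau_I=a_I$ otherwise. The next statement is Theorem 7 of [SS97].

**Corollary 7.** *Let $\varepsilon>0$, and let $x$ be feasible for $(LP_R^\varepsilon)$. Rounding $x$ as in Theorem 4 gives $E[C_j]\le2(1+\varepsilon)\,C_j^\varepsilon$ for every job $j$.*

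*Proof.* Use Remark 5 with $\rho_I=0$ for the first interval of each machine and $\rho_I=b_I$ otherwise. Then (4) holds, since an integral release date below 1 equals 0. Moreover, $\rho_I+b_I\le2(1+\varepsilon)\tau_I$ for every $I$. Hence $L_j(x)\le2(1+\varepsilon)C_j^\varepsilon$, and Theorem 4 applies. □
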